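# Identification of Analytic Systems from Any Regulation Transient using Randomly Initialized Deep Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter convergence results for deep neural network (DNN)-based adaptive control assume that the network's Jacobian is exciting along the closed-loop trajectory, either persistently or on one time interval. This paper shows that the random initial weights of the controller can supply interval excitation without any probing signal.

Consider a real-analytic plant with $m$ inputs, in feedback with a fixed network. The network has an analytic nonpolynomial activation, at least $m+1$ neurons in its first hidden layer, and at least $m$ in the others. For almost every choice of its weights, *every* nonconstant trajectory that approaches a linearly controllable equilibrium has the following property. If two networks of any depths and widths, with activations such as tanh, softplus, swish or GELU, agree on an arbitrarily short piece of the trajectory, then they agree on the whole state space.

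For fully actuated second-order systems with known control effectiveness, under a gain condition, it therefore suffices to hold the reference and the weights constant for an arbitrarily short time. The Jacobian Gramian is then positive definite at every regular parameter, from every nonequilibrium initial state in a prescribed set. If the model can represent the drift, a global least-squares fit to this transient identifies the drift exactly, and any bounded reference is subsequently tracked exponentially. Small disturbances add errors with Hölder bounds. The constants are not explicit.

## I. Introduction

A DNN that is adapted inside a feedback loop sees data along one curve in the state space. Small errors on that curve need not imply an accurate model elsewhere. Yet accuracy elsewhere is what is needed to perform a new task or to operate through a loss of feedback.

Patil, Griffis, Makumi and Dixon [1] address this problem with a composite adaptation law for all layers of a DNN. Their identification guarantee assumes persistence of excitation (PE) of the network's Jacobian, uniformly over initial conditions. They note that PE is hard to verify, and they propose weaker conditions as future work. The concurrent learning method of [2] replaces PE by excitation on a finite interval, as was done earlier for linear regressions [4], [5]. Stored trajectory segments are used in [3]. In these results, excitation remains a hypothesis on a trajectory that depends on the unknown plant.

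The usual remedy is a rich reference or an added probing signal [6]. Set-point regulation offers neither, so any information must come from the transient. For linear closed loops, transients can fail: a state that starts in a proper invariant subspace stays there and does not determine the system matrix [8]. Nonlinear closed loops have invariant manifolds that play the same role. An excitation guarantee over a set of initial states must cover the trajectories on these manifolds too.

**Main Contributions.** The controller in [1] is started from randomly drawn weights. This paper shows that this randomness removes all exceptional transients.

1. Theorem 1 concerns any analytic plant under DNN feedback with fixed weights, subject to the activation and width conditions of Assumption 1. For almost all weights, no nonzero function in a large class vanishes on an arc of a nonconstant trajectory that approaches a linearly controllable equilibrium. The class contains all networks with the standard analytic activations, and their Jacobians. One null set of controller weights serves for all such networks and all such trajectories.
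2. Theorem 2 applies this to the controller of [1], with an analytic drift, an explicit gain condition, and the reference and weights held on an initial interval. It bounds the Jacobian Gramian below by a power of the initial distance from the equilibrium, uniformly over compact sets of regular parameters.
3. Theorem 3 shows that, if the model can represent the drift, a global least-squares fit on that interval gives identification away from the trajectory, followed by exponential tracking. Both are robust to small disturbances.

The proof is arithmetic. The Taylor coefficients of a standard network are polynomials in finitely many numbers. The invariant manifolds of the closed loop have Taylor coefficients with infinitely many different denominators $\nu\lambda_i-\lambda_j$, where the $\lambda_i$ are the closed-loop poles. Generic weights prevent these denominators from cancelling, and so no such network can vanish on one of the manifolds. Earlier work and the origins of this idea are discussed in the Appendix.

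## II. Notation and Preliminaries

Analytic means real analytic, and $\mathbf e_i$ is the $i$th standard basis vector. For a multi-index $\beta$, write $|\beta|=\sum_l\beta_l$, and let $[y^\beta]P$ be the coefficient of $y^\beta$ in a power series $P$. Almost every refers to Lebesgue measure.

The controller network $\Phi(\cdot,\vartheta):\mathbb R^d\to\mathbb R^m$ has $k\ge1$ hidden layers of widths $L_1,\dots,L_k$. It is defined by
$$
z_1=W_0\xi+b_0,\qquad z_{l+1}=W_l\,\sigma(z_l)+b_l\quad(1\le l\le k),\qquad \Phi(\xi,\vartheta)=z_{k+1}. \tag{1}
$$
Here $\sigma$ acts entrywise, and $\vartheta$ collects the matrices $W=(W_0,\dots,W_k)$ and all biases.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is analytic and is not a polynomial. The widths satisfy $L_1\ge m+1$ and $L_l\ge m$ for $2\le l\le k$.

The models to be identified are described by the following property.

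**Definition 1.** An analytic function on a Euclidean space is of *finite type* if, at every point, all its Taylor coefficients lie in a finitely generated $\mathbb Q$-subalgebra of $\mathbb R$. The subalgebra may depend on the point.

*Remark 1.* Polynomials with real coefficients are of finite type. The property is preserved by sums, products, compositions and partial derivatives, because the new Taylor coefficients are polynomials over $\mathbb Q$ in the old ones. It is also preserved by reciprocals of nowhere vanishing functions, after adjoining the reciprocal of the value.

The components of a global solution of a polynomial differential equation $y'=P(y)$ are of finite type. Indeed, their Taylor coefficients at $t_0$ are polynomials over $\mathbb Q$ in $y(t_0)$ and the coefficients of $P$. This covers $\exp$, $\sin$, $\tanh$, the logistic function, softplus, swish and GELU. Hence every network built from these functions, including networks with skip connections or gates, is of finite type jointly in its input and weights. So are the entries of its Jacobian.

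Fix a countable set $\mathcal H$ of arbitrary analytic functions on $\mathbb R^d$. Let $\mathcal G$ be the ring generated by $\mathcal H$ and all functions of finite type on $\mathbb R^d$.

The Łojasiewicz inequality is used in the following form [11, Thm. 6.4]. Let $U,V$ be analytic near a compact semialgebraic set, and suppose that on this set $V$ vanishes wherever $U$ does. Then $|U|\ge c|V|^{N}$ on the set, for some $c>0$ and $N\ge1$.

## III. Problem Formulation and Control Design

As in [1], the plant is
$$
\ddot x=f(X)+g(X)u+\varepsilon(t),\qquad X=(x,\dot x)\in\mathbb R^{2n}. \tag{2}
$$
The state $X$ is measured and $\ddot x$ is not. For this plant, (1) is used with $d=2n$ and $m=n$, and $\mathcal H$ is taken to contain the components of $f$.

**Assumption 2.** The unknown drift $f$ is analytic on $\mathbb R^{2n}$. The matrix $g$ is known, continuous and of full row rank, with right pseudoinverse $g^+$. The disturbance is measurable and satisfies $\|\varepsilon(t)\|\le\bar\varepsilon$.

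A *model* is an analytic map $\Psi:\mathbb R^{2n}\times\mathbb R^p\to\mathbb R^n$ such that, for every $\theta$, the entries of $\Psi(\cdot,\theta)$ and of $\Psi'(\cdot,\theta)=\partial\Psi/\partial\theta$ belong to $\mathcal G$. Every network in Remark 1 is a model. So is every linear regression whose regressor has entries in $\mathcal H$. With a standard activation, one may take $\Psi=\Phi$.

A parameter $\theta$ is *regular* if the columns of $\Psi'(\cdot,\theta)$ are linearly independent functions on $\mathbb R^{2n}$. Regular parameters form an open set. At any other parameter, the Jacobian Gramian is singular along every trajectory.

*Remark 2.* For fully connected tanh networks, Grohs and Trödler [9, Thm. 1.3] prove that $\theta$ is regular exactly when two conditions hold. Every hidden neuron has nonzero incoming and outgoing weight vectors, and no two neurons in a layer have the same incoming weights and bias up to a common sign. Regular parameters that give the same function differ only by permutations and sign changes of neurons [10].

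### A. Control Development

Given a reference $x_d$ and gains $\alpha_1,k_r>0$, set $e=x-x_d$, $r=\dot e+\alpha_1e$ and $w=(e,r)$. With a drift estimate $\hat f$, the controller of [1] is
$$
u=g^+(X)\big(\ddot x_d-(\alpha_1+k_r)r+(\alpha_1^2-1)e-\hat f(X)\big). \tag{3}
$$
It gives
$$
\dot e=r-\alpha_1e,\qquad \dot r=-e-k_rr+f(X)-\hat f(X)+\varepsilon. \tag{4}
$$

Fix any $T>0$. On $[0,T)$, the reference is held at a constant value and $\hat f=\Phi(\cdot,\vartheta)$. The initial weights $\vartheta$ lie in a bounded set $\mathcal V$ of positive measure. The resulting autonomous system with $\varepsilon=0$ is called the *held loop*.

For this constant reference and a prescribed $\chi>0$, let $\mathcal D=\{X:\|w\|\le\chi\}$. Put $\Delta=f-\Phi(\cdot,\vartheta)$. Let $\Delta_0$ and $\Delta_1$ bound $\|\Delta\|$ and $\|\partial\Delta/\partial w\|$ on $\mathcal D\times\mathcal V$. The gains are required to satisfy
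$$
4\alpha_1(k_r-\alpha_1)>\max\{\Delta_0^2/\chi^2,\ \Delta_1^2\}. \tag{5}
$$
The right side does not depend on $k_r$, so (5) holds for all large $k_r$.

Along the held loop, completing the square in $r$ gives
$$
w^\top\dot w\le-\alpha_1\|w\|^2+\frac{\|\Delta\|^2}{4(k_r-\alpha_1)}.
$$
By (5), $\mathcal D$ is forward invariant. The same computation for the difference of two solutions shows that they approach each other at a uniform exponential rate. The flow maps are thus commuting contractions of $\mathcal D$. Their common fixed point is an equilibrium $X_e$ that attracts all of $\mathcal D$.

### B. Identification Law

An integral prediction error, of the kind used in [5], avoids the state derivative:
$$
E(t,\theta)=\dot x(t)-\dot x(0)-\int_0^t\big(g(X)u+\Psi(X,\theta)\big)\,ds .
$$
Given a compact search set $\Theta\subset\mathbb R^p$, choose
$$
\hat\theta\in\arg\min_{\theta\in\Theta}\int_0^T\|E(t,\theta)\|^2dt. \tag{6}
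$$
For $t\ge T$, the controller (3) uses $\hat f=\Psi(\cdot,\hat\theta)$. The reference may then be any $C^2$ function for which $x_d$ and $\dot x_d$ obey prescribed bounds.

## IV. Excitation Analysis

The analysis in this section does not need full actuation. Let $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ be analytic, let Assumption 1 hold, and consider
$$
\dot\xi=F\big(\xi,\Phi(\xi,\vartheta)\big). \tag{7}
$$
An equilibrium $\xi_e$ of (7) is *linearly controllable* if the pair $(A,B)=(\partial_\xi F,\partial_vF)$, evaluated at $(\xi_e,v_e)$ with $v_e=\Phi(\xi_e,\vartheta)$, is controllable.

### A. Generic Weights

The equilibria move when the weights change. It is therefore convenient to treat the equilibrium and the neuron inputs as the free variables, in place of the biases.

Let $\mathcal E$ be the set of $(\xi_e,v_e)$ at which $F=0$ and $(A,B)$ is controllable. Controllability is an open condition and implies $\operatorname{rank}[A\ B]=d$. Hence $\mathcal E$ is an $m$-dimensional manifold, possibly empty.

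An *operating point* is a tuple
$$
o=(\xi_e,v_e,z_1,\dots,z_k)\in\mathcal E\times\mathbb R^{L_1+\dots+L_k}.
$$
Let $K=K(o)$ be the countable field generated by the Taylor coefficients of $F$ at $(\xi_e,v_e)$, of the members of $\mathcal H$ at $\xi_e$, and of $\sigma$ at the entries of $z_1,\dots,z_k$. Call $(o,W)$ *generic* if:

- no derivative of $\sigma$ of positive order vanishes at an entry of $z_1,\dots,z_k$;
- the entries of $W$ are algebraically independent over $K$.

**Lemma 1.** For almost every $\vartheta$, every linearly controllable equilibrium of (7), together with its neuron inputs from (1), gives a generic pair $(o,W)$.

*Proof.* Each derivative of $\sigma$ has isolated zeros, so the first condition fails only on a null set.

Failure of the second means that $P(\mathbf c(o),W)=0$ while $P(\mathbf c(o),\cdot)\not\equiv0$. Here $P$ is an integer polynomial and $\mathbf c(o)$ is a finite list of the Taylor coefficients that generate $K$. There are countably many choices of $P$ and $\mathbf c$. Each defines a Borel set whose section at every $o$ is null. By Fubini's theorem, the nongeneric pairs form a null set.

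A pair $(o,W)$ determines $\vartheta$ through
$$
b_0=z_1-W_0\xi_e,\qquad b_l=z_{l+1}-W_l\sigma(z_l),\qquad z_{k+1}=v_e .
$$
This is a smooth map between manifolds of equal dimension, so it sends null sets to null sets. Every $\vartheta$ outside the image of the nongeneric pairs has the stated property. ∎

For Lemmas 2–4, fix a generic pair and translate so that $\xi_e=0$ and $v_e=0$. Put $\tilde\sigma_l(s)=\sigma(z_l+s)-\sigma(z_l)$. These series have coefficients in $K$, and the network becomes
$$
\Phi(\xi)=W_k\tilde\sigma_k\big(\cdots W_1\tilde\sigma_1(W_0\xi)\big).
$$
Its linear part is $M=QW_0$, where
$$
Q=W_kD_k\cdots W_1D_1,\qquad D_l=\operatorname{diag}\sigma'(z_l).
$$

Split $Q=[Q_1\ Q_2]$ after its $m$th column. Split $W_0$ after its $m$th row into blocks $W_{01}$ and $W_{02}$. The polynomial $\det Q_1$ in $W_1,\dots,W_k$ is nonzero, as is seen by giving each matrix the upper left block $I_m$ and zeros elsewhere. By genericity, $\det Q_1\neq0$, and
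$$
W_{01}=Q_1^{-1}(M-Q_2W_{02}). \tag{8}
$$
Let $\eta$ list the entries of $W_{02},W_1,\dots,W_k$. The lists $(M,\eta)$ and $W$ have the same length and generate the same field over $K$. Hence the entries of $(M,\eta)$ are algebraically independent over $K$.

**Lemma 2.** The matrix $J=A+BM$ has distinct eigenvalues $\lambda_1,\dots,\lambda_d$, none of which is an eigenvalue of $A$. Its eigenvectors $S_l$ can be normalized so that $\mu_l=MS_l$ has first entry $1$. Let $\mu$ list the remaining entries of the $\mu_l$. Then $(\lambda,\mu,\eta)$ is algebraically independent over $K$, and the entries of $S=[S_1\cdots S_d]$ and $M$ lie in $K(\lambda,\mu)$.

*Proof.* The first two sentences assert that three polynomials in $M$ over $K$ do not vanish. These are a discriminant, a resultant, and the observability determinant of $J$ with the first row of $M$ as output. By algebraic independence, it suffices to find one complex matrix $M$ at which they do not vanish.

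By pole placement, choose $M^0$ such that $A+BM^0$ has distinct eigenvalues $\lambda_l^0$ outside the spectrum of $A$. Its eigenvectors have the form $S_l^0=(\lambda_l^0I-A)^{-1}B\mu_l^0$. Perturb the $\mu_l^0$ so that their first entries are nonzero while the resulting $S_l^0$ remain independent. Then $[\mu^0_1\cdots\mu^0_d](S^0)^{-1}$ is the required matrix.

For the actual $M$,
$$
S_l=(\lambda_lI-A)^{-1}B\mu_l,\qquad M=[\mu_1\cdots\mu_d]S^{-1}.
$$
Thus $K(\lambda,\mu,\eta)$ contains $K(M,\eta)$. The list $(\lambda,\mu)$ has $dm$ entries, as does $M$. Comparing transcendence degrees proves the independence. ∎

In the coordinates $\xi=S\zeta$, the closed loop is
$$
\dot\zeta=\Lambda\zeta+\mathcal N(\zeta),\qquad 
\mathcal N(\zeta)=S^{-1}\big(F(S\zeta,\Phi(S\zeta))-JS\zeta\big), \tag{9}
$$
where $\Lambda=\operatorname{diag}(\lambda_l)$ and $\mathcal N$ has order at least two.

All the divisors $\beta\cdot\lambda-\lambda_l$ with $|\beta|\ge2$ are nonzero. Solving degree by degree therefore gives a unique formal series $\varphi(y)=y+\cdots$ such that
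$$
D\varphi(y)\Lambda y=\Lambda\varphi(y)+\mathcal N(\varphi(y)). \tag{10}
$$
This is Poincaré's linearization [12]. Its convergence is not needed.

### B. Resonances

By Lemma 2, the numbers $(\lambda,\mu,\eta)$ can be treated as indeterminates over $K$. Fix $i\ne j$. For an integer $\nu\ge2$, let $O_\nu\subset K(\lambda,\mu)$ be the ring of rational functions whose reduced denominator is not divisible by $\lambda_j-\nu\lambda_i$. Put
$$
\mathcal A_\nu=O_\nu[\eta,\,1/\det Q_1].
$$
Any fixed nonzero rational function is a unit of $O_\nu$ for all large $\nu$. In particular, for large $\nu$ the entries of $S$, $S^{-1}$ and $M$ lie in $O_\nu$. By (8) and (9), all coefficients of $\mathcal N$ then lie in $\mathcal A_\nu$.

**Lemma 3.** For all large $\nu$, there are $c_\nu\in\mathcal A_\nu$ and a formal series $\psi(q)=q+\cdots$ with coefficients in $\mathcal A_\nu$ such that
$$
D\psi(q)\big(\Lambda q+c_\nu q_i^\nu\mathbf e_j\big)=\Lambda\psi(q)+\mathcal N(\psi(q)). \tag{11}
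$$
Moreover, $c_\nu$ does not vanish identically under the substitution $\lambda_j=\nu\lambda_i$.

*Proof. Step 1: construction.* Suppose that $|\beta|\ge2$ and that $\beta\cdot\lambda-\lambda_l$ vanishes under the substitution. Then $\beta-\mathbf e_l=t(\nu\mathbf e_i-\mathbf e_j)$ for an integer $t$. Summing the entries gives $t\ge1$. The $j$th entry then forces $t=1$, $l=j$ and $\beta=\nu\mathbf e_i$. All other divisors are therefore units of $O_\nu$.

The coefficient of $q^\beta$ in component $l$ of (11) reads
$$
(\beta\cdot\lambda-\lambda_l)\psi_{l,\beta}+c_\nu\mathbf 1_{(l,\beta)=(j,\nu\mathbf e_i)}
=[q^\beta]\Big(\mathcal N_l(\psi)-c_\nu q_i^\nu\,\partial_j(\psi_l-q_l)\Big).
$$
The right side involves only coefficients of $\psi$ of degree less than $|\beta|$. It involves $c_\nu$ only when $|\beta|>\nu$. Set $\psi_{j,\nu\mathbf e_i}=0$, and use that equation to define $c_\nu$. The remaining equations determine $\psi$ recursively over $\mathcal A_\nu$. The recursion also shows that
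$$
c_\nu=[\zeta_i^\nu]\mathcal N_j+P_\nu, \tag{12}
$$
where $P_\nu$ is a polynomial over $O_\nu$ in the coefficients of $\mathcal N$ of degree less than $\nu$.

*Step 2: a substitution for $\eta$.* Choose an index $a$ with $S_{ai}\ne0$. Row $j$ of $S^{-1}B$ is nonzero, since otherwise $\lambda_j$ would be an eigenvalue of $A$. Choose $h$ with $(S^{-1}B)_{jh}\ne0$.

With new indeterminates $\rho$ and $s$, make the following substitution, in which all unspecified entries are zero:

- the first row of $W_{02}$ is $s\,\mathbf e_a^\top$;
- the upper left $m\times(m+1)$ block of $W_1$ is $[I_m\ \ \rho\,\mathbf e_h]$;
- the upper left block of each of $W_2,\dots,W_k$ is $I_m$.

Assumption 1 provides room for these blocks. The matrix $Q_1$ becomes an invertible diagonal matrix over $K$. The substitution therefore defines an $O_\nu$-algebra homomorphism $\mathcal A_\nu\to O_\nu[\rho,s]$.

By (8), $W_{01}$ becomes $Q_1^{-1}M$ plus $\rho s$ times a matrix over $K$. Component $l$ of the network becomes
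$$
\gamma_l\Big(\tilde\sigma_{1,l}\big((W_{01}\xi)_l\big)+\rho\,\mathbf 1_{l=h}\,\tilde\sigma_{1,m+1}(s\xi_a)\Big).
$$
Here $\gamma_l$ is the composition of the $l$th components of $\tilde\sigma_2,\dots,\tilde\sigma_k$, or the identity if $k=1$. Genericity gives $\gamma_l'(0)\ne0$.

*Step 3: the coefficient of $\rho s^\nu$.* Write this network as $\Phi^{(0)}+\rho\Phi^{(1)}$ modulo $\rho^2$. The series $\Phi^{(0)}$ does not involve $s$. In each term of $\Phi^{(1)}$, the degree in $s$ is at most the degree in $\xi$. Since $\nu\geq2$, the part of degree $\nu$ in both is
$$
\tau_\nu s^\nu\xi_a^\nu\mathbf e_h,\qquad 
\tau_\nu=\gamma_h'(0)\,\sigma^{(\nu)}(z_{1,m+1})/\nu!\in K\setminus\{0\}.
$$

By (9), the part of $\mathcal N$ of degree zero in $\rho$ does not involve $s$. The coefficient of $\rho$ in $\mathcal N$ is
$$
S^{-1}\,\partial_vF\big(S\zeta,\Phi^{(0)}(S\zeta)\big)\,\Phi^{(1)}(S\zeta).
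$$
Its terms of degree less than $\nu$ in $\zeta$ have degree less than $\nu$ in $s$. Hence $P_\nu$ contains no term $\rho s^\nu$. By (12), the coefficient of $\rho s^\nu$ in the image of $c_\nu$ is
$$
\tau_\nu\,(S^{-1}B)_{jh}\,S_{ai}^{\,\nu}.
$$
For large $\nu$ this is a unit of $O_\nu$. Thus $\lambda_j-\nu\lambda_i$ does not divide $c_\nu$ in $\mathcal A_\nu$, which is the last assertion. ∎

For $G\in\mathcal G$, expand in the linearizing coordinates:
$$
G(S\varphi(y))=\sum_\beta G_\beta\,y^\beta. \tag{13}
$$
The next lemma shows that one factor $y_j$ in a nonzero term can always be exchanged for a power of any other coordinate.

**Lemma 4.** Let $G\in\mathcal G$. If $G_\beta\ne0$, $\beta_j\ge1$ and $i\ne j$, then $G_{\beta-\mathbf e_j+\nu\mathbf e_i}\ne0$ for all large $\nu$.

*Proof.* By the definition of $\mathcal G$, the Taylor coefficients of $G$ at $\xi_e$ lie in a finitely generated $K$-algebra $R\subset\mathbb C$. Enlarge $R$ so that it also contains $\lambda$, $\mu$, $\eta$ and $G_\beta^{\pm1}$.

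Extend $(\lambda,\mu,\eta)$ to a transcendence basis of $\operatorname{Frac}R$ over $K$. Let $K_1$ be generated over $K$ by all members of this basis except $\lambda_j$. Then $\operatorname{Frac}R$ is a finite extension of the rational function field $K_1(\lambda_j)$.

For each $\nu$, extend the order of vanishing at $\lambda_j=\nu\lambda_i$ to a valuation $\operatorname{val}_\nu$ of $\operatorname{Frac}R$. It is zero on $K_1\setminus\{0\}$ and nonnegative on $\mathcal A_\nu$.

Each generator of $R$ satisfies a monic equation over $K_1(\lambda_j)$. The coefficients of these finitely many equations have finitely many poles, whereas the points $\nu\lambda_i$ are distinct. For large $\nu$ the generators are therefore integral at $\operatorname{val}_\nu$, so
$$
\operatorname{val}_\nu\ge0\ \text{ on }R,\qquad \operatorname{val}_\nu(G_\beta)=0. \tag{14}
$$

Take such a $\nu$, larger than $\beta_i$ and large enough for Lemma 3. Set
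$$
\kappa=\frac{c_\nu}{\nu\lambda_i-\lambda_j}.
$$
Lemma 3 gives $\operatorname{val}_\nu(\kappa)<0$. The change of variables $q=y+\kappa y_i^\nu\mathbf e_j$ carries $\dot y=\Lambda y$ into $\dot q=\Lambda q+c_\nu q_i^\nu\mathbf e_j$. By (11) and the uniqueness in (10),
$$
\varphi(y)=\psi(y+\kappa y_i^\nu\mathbf e_j).
$$

Write $G(S\psi(q))=\sum_\omega H_\omega q^\omega$. By (14) and Lemma 3, every $H_\omega$ has nonnegative valuation. Substituting for $q$ and expanding gives
$$
G_\omega=\sum_{0\le t\le\omega_i/\nu}\binom{\omega_j+t}{t}\kappa^t\,H_{\omega+t(\mathbf e_j-\nu\mathbf e_i)} .
$$
Let $\beta'=\beta-\mathbf e_j+\nu\mathbf e_i$. Since $\beta_i<\nu$, this formula yields
$$
G_\beta=H_\beta,\qquad G_{\beta'}=H_{\beta'}+\beta_j\kappa\,G_\beta .
$$
The last term has negative valuation and $H_{\beta'}$ does not. Hence $G_{\beta'}\ne0$. ∎

### C. Main Result

**Theorem 1.** Let $F$ be analytic and let Assumption 1 hold. There is a null set of weights, depending only on $F$, $\mathcal H$ and the architecture (1), such that every $\vartheta$ outside it has the following property.

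Let $\xi(\cdot)$ be a nonconstant maximal solution of (7) whose orbit has a linearly controllable equilibrium in its closure. If $G\in\mathcal G$ and $G(\xi(t))=0$ on a time interval of positive length, then $G$ vanishes identically on $\mathbb R^d$.

*Proof.* Take $\vartheta$ as in Lemma 1, and place the equilibrium at the origin. Let $\mathcal L$ be the Lie derivative along (7). By analyticity in $t$, all the functions $\mathcal L^sG$, $s\ge0$, vanish on the whole orbit. In particular, $G(0)=0$.

Suppose that $G\not\equiv0$. Then the series (13) is nonzero. Fix $i$. Each application of Lemma 4 lowers $\sum_{l\ne i}\beta_l$ by one and keeps the coefficient nonzero. After finitely many applications, one obtains $n_i\ge1$ with $G_{n_i\mathbf e_i}\ne0$. Do this for every $i$, and put $N=\sum_in_i$.

Work modulo terms of degree greater than $N$. By (10), $\mathcal L$ multiplies $y^\beta$ by $\beta\cdot\lambda$, and these numbers are distinct. Inverting a Vandermonde matrix expresses each $y_i^{n_i}$ as a linear combination of finitely many $\mathcal L^sG$. Every monomial of degree $N$ in $y$ is divisible by some $y_i^{n_i}$. Returning to the coordinates $\xi$, there are therefore finitely many complex polynomials $P_{l,s}$ with
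$$
\xi_l^N=\sum_sP_{l,s}(\xi)\,\mathcal L^sG(\xi)+O(\|\xi\|^{N+1}),\qquad l=1,\dots,d .
$$

At points of the orbit near the origin, this gives $\|\xi\|^N\le C\|\xi\|^{N+1}$. A nonconstant orbit does not contain the equilibrium, so it must stay a positive distance from it. This contradicts the hypothesis on its closure. ∎

*Remark 3.* Near a nonresonant sink, the series $\varphi$ converges [12], and
$$
G(\xi(t))=\sum_\beta G_\beta\,y(0)^\beta e^{(\beta\cdot\lambda)t}.
$$
This classical expansion settles the initial states for which every $y_l(0)$ is nonzero. Theorem 1 also covers the invariant manifolds on which some $y_l$ vanish. That is what makes the uniform bounds of the next section possible.

*Remark 4.* The network in (7) can also be read as the plant's drift. Theorem 1 then says that almost every network drift satisfying Assumption 1, with a standard activation, is determined among all such networks by any nonconstant convergent transient under a fixed proportional-derivative controller.

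## V. Identification and Stability Analysis

The held loop has the form (7) with $\xi=X$ and
$$
F(X,v)=\big(\dot x,\ f(X)-(\alpha_1+k_r)\dot x-(1+\alpha_1k_r)(x-x_d)-v\big).
$$
Here $[B\ \ AB]$ has rank $2n$ at every point, so $X_e$ is linearly controllable. Under (5), every solution starting in $\mathcal D$ converges to $X_e$. The controller need not wait for this convergence, because Theorem 1 applies to every arc of the solution.

**Theorem 2.** Let Assumptions 1 and 2 and the gain condition (5) hold. For almost every $\vartheta\in\mathcal V$, the solutions of the held loop have the following properties, simultaneously for all models $\Psi$ and all $T>0$.

(i) If $X(0)\in\mathcal D\setminus\{X_e\}$ and $\Psi(X(t),\theta)=f(X(t))$ on $[0,T]$, then $\Psi(\cdot,\theta)=f$ on $\mathbb R^{2n}$.

(ii) For every compact set $\Theta_0$ of regular parameters, there are $c,N>0$ such that, for all $X(0)\in\mathcal D$ and $\theta\in\Theta_0$,
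$$
\int_0^T\Psi'(X(t),\theta)^\top\Psi'(X(t),\theta)\,dt\ \succeq\ c\,\|X(0)-X_e\|^{N}I_p. \tag{15}
$$

*Proof.* For (i), apply Theorem 1 to each component of $f-\Psi(\cdot,\theta)$.

For (ii), enlarge $\Theta_0$ to a finite union of closed balls of regular parameters. Define
$$
U(X(0),\theta,v)=\int_0^T\|\Psi'(X(t),\theta)v\|^2dt .
$$
Solutions depend analytically on their initial states, so $U$ is analytic near $\mathcal D\times\Theta_0\times\{\|v\|=1\}$. Suppose that $U=0$ at a point of this set with $X(0)\ne X_e$. Theorem 1 then gives $\Psi'(\cdot,\theta)v\equiv0$, which contradicts regularity. The Łojasiewicz inequality with $V=\|X(0)-X_e\|^2$ now gives (15). ∎

For $\delta>0$, let $\mathcal D_\delta=\{X\in\mathcal D:\|X-X_e\|\ge\delta\}$.

*Remark 5.* On $\mathcal D_\delta\times\Theta_0$, the Gramian has a uniform positive lower bound, and its Riemann sums converge uniformly. One finite set of sampling times therefore gives a full-rank history stack for all these states and parameters. This is the rank condition used in concurrent learning [2], [4].

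By continuous dependence, a positive bound also survives sufficiently small disturbances, and sufficiently small changes of the weights and of $(x_d,\dot x_d,\ddot x_d)$ on $[0,T]$. In particular, sufficiently slow adaptation may run during this interval.

**Theorem 3.** Let the hypotheses of Theorem 2 hold, and fix $\vartheta$ as in that theorem. Suppose that
$$
\mathcal Z=\{\theta\in\Theta:\Psi(\cdot,\theta)=f\}
$$
is nonempty. Fix $T,\delta>0$ and a compact set $\Omega\subset\mathbb R^{2n}$. Then there are $C,\varepsilon_0>0$ and $\gamma\in(0,1]$ such that, whenever $X(0)\in\mathcal D_\delta$ and $\bar\varepsilon\le\varepsilon_0$, the laws (3) and (6) give
$$
\max_{Y\in\Omega}\|\Psi(Y,\hat\theta)-f(Y)\|\le C\bar\varepsilon^{\,\gamma}, \tag{16}
$$
$$
\|w(t)\|\le e^{-\min\{\alpha_1,k_r\}(t-T)}\|w(T)\|+C\bar\varepsilon^{\,\gamma},\qquad t\ge T. \tag{17}
$$
If every point of $\mathcal Z$ is regular, then one may take $\gamma=1$, and $\operatorname{dist}(\hat\theta,\mathcal Z)\le C\bar\varepsilon$.

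*Proof.* Constants below are independent of $X(0)\in\mathcal D_\delta$ and of the disturbance. Let $\bar X$ be the solution of the held loop from $X(0)$, and put
$$
\bar E(t,\theta)=\int_0^t\big(f(\bar X)-\Psi(\bar X,\theta)\big)ds,\qquad 
U(X(0),\theta)=\int_0^T\|\bar E(t,\theta)\|^2dt .
$$

*Step 1: the fit.* For small $\varepsilon_0\le1$, Gronwall's inequality gives $\|X-\bar X\|\le C\bar\varepsilon$ on $[0,T]$. By (2),
$$
E(t,\theta)=\int_0^t\big(f(X)-\Psi(X,\theta)+\varepsilon\big)ds .
$$
Hence $\|E-\bar E\|\le C\bar\varepsilon$ on $[0,T]\times\Theta$. Since $\bar E=0$ on $\mathcal Z$ and $\hat\theta$ minimizes (6),
$$
U(X(0),\hat\theta)\le C\bar\varepsilon^2. \tag{18}
$$

*Step 2: identification.* The values $\|w(T)\|$ have a common bound $\bar w$. Enlarge $\Omega$ to a closed ball that contains every state with $\|w\|\le\bar w+1$, for every admissible reference.

If $U=0$, then differentiating $\bar E$ and applying Theorem 2(i) gives $\Psi(\cdot,\theta)=f$. Apply the Łojasiewicz inequality to $U$ and $V=\|\Psi(Y,\theta)-f(Y)\|^2$, on the product of $\mathcal D_\delta$, a closed ball containing $\Theta$, and $\Omega$. With (18), this proves (16).

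*Step 3: regular parameters.* Suppose that all points of $\mathcal Z$ are regular. It is claimed that
$$
U^{1/2}\ge c\operatorname{dist}(\theta,\mathcal Z)\quad\text{on }\mathcal D_\delta\times\Theta
$$
for some $c>0$. Otherwise there are points $(X_s,\theta_s)$ with $U(X_s,\theta_s)^{1/2}<\operatorname{dist}(\theta_s,\mathcal Z)/s$. Along a subsequence they converge to some $(X_\infty,\theta_\infty)$ with $U=0$, so $\theta_\infty\in\mathcal Z$. Along a further subsequence, $(\theta_s-\theta_\infty)/\|\theta_s-\theta_\infty\|$ converges to a unit vector $v$.

Divide $\bar E(t,\theta_s)$ by $\|\theta_s-\theta_\infty\|$ and pass to the limit, using $f=\Psi(\cdot,\theta_\infty)$. This gives
$$
\int_0^t\Psi'(\bar X,\theta_\infty)v\,ds=0,\qquad 0\le t\le T,
$$
along the solution from $X_\infty$. That contradicts (15) and proves the claim. With (18), the claim bounds $\operatorname{dist}(\hat\theta,\mathcal Z)$ by $C\bar\varepsilon$. Local Lipschitz continuity of $\Psi$ then gives (16) with $\gamma=1$.

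*Step 4: tracking.* While $X\in\Omega$, the forcing term in (4) has norm at most $C\bar\varepsilon^{\,\gamma}$. The unforced system contracts $\|w\|$ at the rate $\min\{\alpha_1,k_r\}$. Variation of constants gives (17) up to the first exit from $\Omega$. For small $\varepsilon_0$, that bound keeps $\|w\|$ below $\bar w+1$, so no exit occurs. ∎

When $\bar\varepsilon=0$, the identified model equals $f$ on all of $\mathbb R^{2n}$, and the tracking error converges to zero exponentially.

## VI. Examples

### A. Two-Link Manipulator

The manipulator in [1] has $n=2$ and an analytic drift. The tanh network used there, with five hidden layers of five neurons, satisfies Assumption 1. Its initial weights are drawn from a uniform distribution.

For gains that satisfy (5), Theorem 2 therefore holds with probability one. Every nonequilibrium set-point transient in $\mathcal D$ excites all the weights of this network, at every regular parameter. The same transient also excites every deeper or wider tanh model at its regular parameters.

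The underwater vehicle in [1] is not covered. Its damping is not analytic, and its network is too narrow for Assumption 1.

### B. Role of the Hypotheses

Let $n\ge2$ in the following examples.

*Some weights must be excluded.* If $f=\Phi(\cdot,\vartheta)$, the held loop is linear and its coordinates decouple. A transient with $e_1(0)=\dot e_1(0)=0$ keeps $\dot x_1=0$. It gives no information about the first-layer weights that multiply $\dot x_1$.

*A width condition is needed.* Let $f=0$ and $L_k<n$. Choose $a\ne0$ with $a^\top W_k=0$. Then $a^\top x$ obeys a linear equation with constant forcing. Starting this coordinate at its rest point gives nonconstant transients with $a^\top\dot x\equiv0$, for every $\vartheta$.

*The class $\mathcal G$ cannot be replaced by all analytic functions.* Let $f=0$ and $\sigma=\tanh$, and take $k_r$ large enough that the held loop contracts globally. For generic weights, the eigenvalues are nonresonant and stable. Each linearizing coordinate $y_j$ is then analytic near $X_e$ [12], and the relation $y_j(X(t))=e^{\lambda_jt}y_j(X(0))$ extends it analytically to $\mathbb R^{2n}$. The nonzero analytic function $|y_j|^2$ vanishes on an invariant manifold of dimension at least $2n-2$. Thus exceptional manifolds still exist, but no nonzero member of $\mathcal G$ vanishes on them.

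## VII. Conclusion

For analytic plants, almost every DNN feedback that satisfies Assumption 1 makes each nonconstant trajectory approaching a linearly controllable equilibrium a set of uniqueness for all networks with standard analytic activations. For the controller of [1] under the gain condition (5), a brief hold of the reference and the initial weights therefore yields interval excitation at regular parameters. The excitation is uniform over the prescribed initial states away from one equilibrium. If the model can represent the drift, a global fit to this interval identifies it everywhere, and later references need no richness.

## VIII. Limitations and Scope for Future Work

The constants in Theorems 2 and 3 are not explicit. They depend on the plant, the model and the sampled weights, and the excitation can be very weak. For $s=\lfloor(p-1)/n\rfloor$, linear algebra gives a unit vector $v$ with $\Psi'(X(t),\theta)v=O(t^s)$. The smallest eigenvalue in (15) is therefore $O(T^{2s+1})$ as $T\to0$. Designing feedback that makes it large is an open problem.

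The fit (6) is nonconvex, and no claim is made about its computational cost. The excitation obtained is on an interval, so it does not verify the PE hypothesis of [1] and must be used with stored data. ReLU models and unknown control effectiveness are not treated.

It also remains open whether Theorem 1 extends, for fully actuated plants, to trajectories that approach no equilibrium, or to adaptation at arbitrary speed.

## References

[1] O. S. Patil, E. J. Griffis, W. A. Makumi, and W. E. Dixon, "Simultaneous online system identification and control using composite adaptive Lyapunov-based deep neural networks," arXiv:2311.13056.

[2] R. G. Hart, O. S. Patil, Z. I. Bell, and W. E. Dixon, "System identification and control using Lyapunov-based deep neural networks without persistent excitation: A concurrent learning approach," arXiv:2505.10678.

[3] O. S. Patil, "Neural ODEs meet concurrent learning: Stable online learning with Lyapunov guarantees," arXiv:2609.32289.

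[4] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," *Proc. IEEE Conf. Decis. Control*, 2010.

[5] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, vol. 33, 2019.

[6] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, 1986.

[7] T. Lekang and A. Lamperski, "Sufficient conditions for persistency of excitation with step and ReLU activation functions," arXiv:2209.06286.

[8] S. Stanhope, J. E. Rubin, and D. Swigon, "Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory," *SIAM J. Appl. Dyn. Syst.*, vol. 13, 2014.

[9] P. Grohs and M. Trödler, "Full rank and stable sampling of tanh networks," arXiv:2611.25867.

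[10] V. Vlačić and H. Bölcskei, "Affine symmetries and neural network identifiability," *Adv. Math.*, vol. 376, 2021.

[11] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[12] V. I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, 1988, Ch. 5.

[13] I. Gustavsson, L. Ljung, and T. Söderström, "Identification of processes in closed loop: Identifiability and accuracy aspects," *Automatica*, vol. 13, 1977.

[14] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[15] J.-P. Jouanolou, *Équations de Pfaff algébriques*, Lecture Notes in Math. 708, Springer, 1979.

[16] S. C. Coutinho and J. V. Pereira, "On the density of algebraic foliations without algebraic invariant sets," *J. Reine Angew. Math.*, vol. 594, 2006.

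[17] B. M. Dwork and A. J. van der Poorten, "The Eisenstein constant," *Duke Math. J.*, vol. 65, 1992.

## Appendix: Related Work

### A. On Excitation and Identifiability

Boyd and Sastry [6] characterize sufficiently rich references in linear adaptive control. Lekang and Lamperski [7] give geometric conditions on a trajectory that imply PE for shallow step and ReLU networks. It is classical that a nonlinear or switching regulator can restore closed-loop identifiability of linear models [13]. Theorem 1 uses feedback in the same spirit, for all models of finite type at once.

Vlačić and Bölcskei [10] identify tanh networks from their values on the whole input space. Sontag [14] shows that a number of generic experiments linear in the parameter count suffices for analytic models. Grohs and Trödler [9] prove stable recovery of regular tanh networks from generic samples. Those results choose the experiments or samples generically in an open set. Here the samples lie on one orbit, and its initial state need not be generic.

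### B. On Invariant Sets of Generic Vector Fields

The closest mathematical precedents are the theorems of Jouanolou [15] and of Coutinho and Pereira [16]. They show that very general algebraic foliations by curves, of sufficiently high degree, have no proper invariant algebraic subvarieties of positive dimension. Theorem 1 is a statement of the same kind near an equilibrium. Its vector field and test functions may be transcendental, the plant is an arbitrary fixed analytic system, and only the weights of one feedback network are generic.

Linearization and resonant normal forms are due to Poincaré and Dulac [12]. The use of infinitely many resonances as an obstruction goes back to Poincaré. Definition 1 is modeled on Eisenstein's theorem on the denominators of algebraic power series; see [17]. The steps specific to this paper are the nonvanishing of the resonant coefficients under DNN feedback in Lemma 3, the exchange argument in Lemma 4, and their application to excitation.
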